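# A Determinant Law for Adaptive Control Combining Offline and Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a plant can be controlled when it is first learned offline and then tracked online. The plant is fully actuated and has any dimension. The offline data may be arbitrarily dependent and need not be exciting, and the parameters may drift as an arbitrary Gaussian process. Under every feedback law, the squared state stochastically dominates an explicit random determinant, up to a chi-square factor. Under the certainty-equivalence regulator, it is bounded path by path by a sum of such determinants. Without drift, this gives the optimal transient for every dataset up to a factor linear in the dimension. The transient changes from bounded to exponentially large when the offline generalization error crosses the noise variance. With stationary drift, it gives the exact threshold for stabilizability, in every moment and in probability, and shows that probing cannot move this threshold.

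## 1. Introduction

### 1.1. Background

Many learning-based controllers fit a model to recorded data and then adapt it on the running plant (e.g., [19]). Li and Guo [14] developed a prediction theory for this architecture, covering dependent data, distribution shift and parameter drift. Their performance theorems are upper bounds for a target system with a priori bounded signals, and they left the passage to adaptive control open.

Feedback changes the problem. Each prediction error becomes the next regressor, so errors multiply instead of adding. Three questions arise. How large must the transient be, given the offline data? Which drifts can be withstood at all? Can deliberate probing do substantially better than certainty equivalence? These are questions of dual control [6], whose dynamic programming equation is rarely solvable.

Several special cases are understood.

- For white parameter noise, where nothing can be learned, the uncertainty threshold principle [2] gives the limit of mean-square stabilization.
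- For a scalar plant with a first-order autoregressive parameter, Meyn and Caines [17] proved mean-square stability of the Kalman-filter regulator when the parameter innovation has variance below one (see also [18]).
- For higher-order plants, sufficiently slow drift can be tolerated [7, 23].
- For constant parameters, self-tuning regulators are asymptotically optimal [8, 13]. Nevertheless, Chen and Hazan [5] showed that without prior data the transient can be exponential in the dimension. Ho [10] found the exact value of a scalar adversarial problem.

Offline-to-online bounds also exist for bandits and Markov decision processes [3, 24], where bounded losses exclude this amplification. To our knowledge, matching bounds in terms of the offline data and the law of the drift were not known for multivariable plants.

### 1.2. Contributions

**(i) A determinant law.** Theorem 3.2 bounds the state from below under all controllers, and from above under certainty equivalence, by the same determinants. Their distribution does not involve the controller.

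**(ii) Offline-learning phase.** Let $M$ be the $m\times m$ normalized covariance left by the offline data. Without drift, the optimal mean-square peak equals
$$\int_0^\infty e^{-z}\det(I+zM)\,dz$$
up to a factor $m+1$ (Theorem 3.3). This yields a sharp threshold for the number of offline samples (Corollary 3.6).

**(iii) Online-adaptation phase.** For every stationary Gaussian drift we obtain the exact stabilizability threshold (Theorem 3.4). The mean-square threshold is a Perron root for isotropic autoregressive drift, and is given by a spectral integral up to a factor $e$ for any bounded spectral density (Theorem 3.5).

The proofs rest on one identity for Gram determinants. Its scalar case is the cancellation behind [17, 18]. The idea that unexplored directions force repeated amplification comes from [5].

Section 2 sets up the problem, Section 3 states the results, and Section 4 proves the theorems. Section 5 gives an example and Section 6 concludes. The corollaries are proved in the Appendix.

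## 2. Problem Formulation

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the semidefinite order. The relation $X\ge_{\rm st}Y$ means $P(X>a)\ge P(Y>a)$ for all $a$. An empty determinant equals 1. For an $m\times m$ matrix $M\succeq0$, let $e_k(M)$ be the $k$th elementary symmetric function of its eigenvalues, and put
$$\mathcal Z(M)\triangleq\sum_{k=0}^m k!\,e_k(M)=\int_0^\infty e^{-z}\det(I+zM)\,dz .$$

We use two classical inequalities.

- *Fischer* [11]: the determinant of a positive semidefinite block matrix is at most the product of the determinants of its diagonal blocks.
- *Anderson* [1]: if $Q$ is a positive semidefinite quadratic form and $\xi$ is centered Gaussian, then $Q(c+\xi)\ge_{\rm st}Q(\xi)$ for every $c$.

### 2.2. Offline-learning phase

As in [14], the plant has an internal parameter $\alpha^*$ and an environmental parameter $\beta_t$:
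$$x_{t+1}=f_t(x_t)+(\alpha^*+\beta_t)\phi_t+u_t+w_{t+1}.\tag{2.1}$$
Here $x_t,u_t\in\mathbb R^p$ and $\alpha^*,\beta_t\in\mathbb R^{p\times m}$. The maps $f_t$ are known, and the regressor $\phi_t\in\mathbb R^m$ is a known function of $x_0,\dots,x_t$.

In the source systems $\beta_t$ is known. We subtract the known terms and number the transitions of all source trajectories consecutively. The data then take the form
$$y_j^{\rm off}=\alpha^*\varphi_j+w_j^{\rm off},\qquad j=1,\dots,N.$$

**Assumption 2.1.** The rows of $\alpha^*$ are independent $N(0,V_0^{-1})$ with $V_0\succ0$. The noises $w_j^{\rm off}$ are i.i.d. $N(0,I_p)$ and independent of $\alpha^*$. Each $\varphi_j$ is a function of the earlier data and of an independent random seed.

The offline estimate is regularized least squares:
$$V=V_0+\sum_j\varphi_j\varphi_j^\top,\qquad \hat\alpha=\sum_j y_j^{\rm off}\varphi_j^\top V^{-1}.$$
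The likelihood is proportional to $\prod_j\exp(-\|y_j^{\rm off}-\alpha\varphi_j\|^2/2)$. Hence, given the data, the rows of $\alpha^*-\hat\alpha$ are independent $N(0,V^{-1})$. Probabilities below are conditional on the offline data unless stated otherwise.

*Remark.* No mixing, excitation, or similarity between source and target regressors is assumed. Purely online control is the case $N=0$.

### 2.3. Online-adaptation phase

In the target system $\beta_t$ is unknown.

**Assumption 2.2.** The rows of $\{\beta_t\}$ are independent copies of a centered Gaussian process with covariance $K_\beta(s,t)\in\mathbb R^{m\times m}$. The initial state is $x_0=\sigma_0\xi_0$ with $\sigma_0\ge1$, and $\xi_0,w_1,w_2,\dots$ are i.i.d. $N(0,I_p)$. These variables and $\{\beta_t\}$ are mutually independent, and independent of $\alpha^*$ and the offline data.

**Assumption 2.3.** $\phi_t=Cx_t$, where $C\in\mathbb R^{m\times p}$ has rank $m$. We put $\Gamma=CC^\top$.

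*Remark.* The kernel $K_\beta$ may be singular, nonstationary or non-Markovian. Corollaries 3.7 and 3.8 relax Assumption 2.3.

A *controller* chooses $u_t$ as a measurable function of the offline data, the states $x_0,\dots,x_t$, and an independent seed. Its *peak* and *regret* are
$$\mathcal P=\sup_{T\ge0}\frac{\mathbb E\|x_T\|^2}{p},\qquad R_T=\sum_{t=1}^T\Big(\frac{\mathbb E\|x_t\|^2}{p}-1\Big).$$
We take $\sigma_0=1$ except in Lemma 3.1 and Theorem 3.2, so known parameters would allow $\mathcal P=1$ and $R_T=0$. Let $\mathcal P^*$ be the infimum of $\mathcal P$ over all controllers, and define
$$K(s,t)\triangleq V^{-1}+K_\beta(s,t).$$

**Algorithm 1 (two-stage certainty equivalence).** For $t=0,1,\dots$:

1. Form $G_t=[\phi_r^\top K(r,s)\phi_s]_{r,s<t}$ and $k_t=[\phi_r^\top K(r,t)\phi_t]_{r<t}$.
2. Predict $y^{\rm pred}_{t+1}=[y_1,\dots,y_t](I+G_t)^{-1}k_t$, with $y_1^{\rm pred}=0$.
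3. Apply $u_t=-f_t(x_t)-\hat\alpha\phi_t-y_{t+1}^{\rm pred}$.
4. Record $y_{t+1}=x_{t+1}-f_t(x_t)-\hat\alpha\phi_t-u_t$.

We denote its peak by $\mathcal P^{\rm CE}$. Without drift, the algorithm is the least-squares self-tuning regulator initialized at $(\hat\alpha,V^{-1})$. For autoregressive drift, steps 1 and 2 can be carried out by a Kalman filter.

## 3. Main Results

### 3.1. Volume Lemma and determinant law

Steps 1, 2 and 4 make sense under any controller. Define $S_{-1}=\sigma_0^2$ and
$$S_t=1+\phi_t^\top K(t,t)\phi_t-k_t^\top(I+G_t)^{-1}k_t,\qquad \xi_{t+1}=\frac{y_{t+1}-y_{t+1}^{\rm pred}}{\sqrt{S_t}} .$$
Then
$$x_{t+1}=c_t+\sqrt{S_t}\,\xi_{t+1},\qquad c_t\triangleq f_t(x_t)+\hat\alpha\phi_t+u_t+y^{\rm pred}_{t+1}.\tag{3.1}$$
This also holds for $t=-1$ with $c_{-1}=0$. Algorithm 1 is the choice $c_t\equiv0$.

Fix a finite horizon. Choose a Euclidean space $H_0$ and linear maps $J_t:\mathbb R^m\to H_0$ with $J_s^\top J_t=K(s,t)$. Enlarge $H_0$ to a space $H$ by adding orthonormal vectors $\omega_t\perp H_0$. Put
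$$g_t=J_t\phi_t+\omega_t,$$
and let $\Pi_t$ be the orthogonal projection onto $\operatorname{span}(g_0,\dots,g_{t-1})$. For a list $\mathbf v=(v_1,\dots,v_k)$ in $H$, define
$$\mathrm{Gr}_t(\mathbf v)\triangleq\det\big[v_i^\top(I-\Pi_t)v_j\big]_{i,j\le k}.$$
This is nonincreasing in $t$, and it is a positive semidefinite quadratic form in each $v_i$.

**Lemma 3.1 (Volume Lemma).** *For every controller:*

*(i) $S_t\ge1$, and for every list $\mathbf v$ in $H_0$,*
$$S_t\,\mathrm{Gr}_{t+1}(\mathbf v)=\mathrm{Gr}_t(\mathbf v)+\mathrm{Gr}_t(J_t\phi_t,\mathbf v).\tag{3.2}$$

*(ii) Under Assumptions 2.1 and 2.2, and given the seed, $\xi_0,\xi_1,\dots$ are i.i.d. $N(0,I_p)$. Moreover, $c_{t-1}$, $S_{t-1}$ and $\Pi_t$ are functions of $\xi_0,\dots,\xi_{t-1}$.*

Put $\zeta_t=C\xi_t$ and
$$D_{s,T}\triangleq\det\big[\zeta_i^\top K(i,j)\zeta_j\big]_{s\le i,j<T}.$$
The $\zeta_t$ are i.i.d. $N(0,\Gamma)$, so the law of these determinants is the same for all controllers.

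**Theorem 3.2 (Determinant law).** *Let Assumptions 2.1–2.3 hold and let $T\ge0$.*

*(i) Every controller satisfies*
$$\|x_T\|^2\ \ge_{\rm st}\ \sigma_0^2D_{0,T}\|\xi_T\|^2 .$$

*(ii) Algorithm 1 satisfies, on every path,*
$$\sigma_0^2D_{0,T}\|\xi_T\|^2\le\|x_T\|^2\le\Big(\sigma_0^2D_{0,T}+\sum_{s=1}^TD_{s,T}\Big)\|\xi_T\|^2 .$$

*Remark.* As $\sigma_0\to\infty$, the bounds on $\|x_T\|^2/\sigma_0^2$ coincide. In this large-signal limit, certainty equivalence is optimal in stochastic order at every time.

Suppose now that the drift is stationary and $\sigma_0=1$. Put $Z_k=\mathbb ED_{0,k}$. Taking expectations in Theorem 3.2 gives
$$\sup_{k\ge0}Z_k\le\mathcal P^*\le\mathcal P^{\rm CE}\le\sum_{k\ge0}Z_k.\tag{3.3}$$
Fischer's inequality and independence give $Z_{k+l}\le Z_kZ_l$. Hence the two ends of (3.3) differ by a factor of at most $2L$ whenever $Z_L\le1/2$.

### 3.2. Theorems on the control ability

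Assumptions 2.1–2.3 hold throughout this subsection. Put
$$M\triangleq\Gamma^{1/2}V^{-1}\Gamma^{1/2}.$$
Then $\operatorname{tr}M=p^{-1}\mathbb E\|(\alpha^*-\hat\alpha)\zeta_0\|^2$. This is the *generalization error* of the offline estimate on the regressors of the ideal closed loop, in units of the noise variance.

**Theorem 3.3 (Value of the offline data).** *Let $\beta_t\equiv0$.*

*(i) $Z_k=k!\,e_k(M)$, and*
$$\frac{\mathcal Z(M)}{m+1}\le\mathcal P^*\le\mathcal P^{\rm CE}\le\mathcal Z(M).$$

*(ii) If $\operatorname{tr}M<1$, then $\mathcal P^{\rm CE}\le(1-\operatorname{tr}M)^{-1}$. If $\operatorname{tr}M>1$, then*
$$\mathcal P^*\ge\frac1{m+1}\exp\frac{(\operatorname{tr}M-1)^2}{2\operatorname{tr}(M^2)} .$$

*(iii) Every controller has $R_T\ge\mathcal Z(M)/(m+1)-1$ for $T\ge m$. Algorithm 1 has, for all $T\ge1$,*
$$R_T\le(2m+3)(\mathcal Z(M)-1)+m(1+\log T).$$

*Remark.* The term $m\log T$ agrees with the classical logarithm law [8]. Part (iii) identifies the unavoidable initial cost that this asymptotic law does not show.

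For drifting plants, let $D_T^\beta$ denote $D_{0,T}$ with $K_\beta$ in place of $K$. Define
$$\varrho_r\triangleq\inf_{T\ge1}\big(\mathbb E(D_T^\beta)^r\big)^{1/(rT)}\quad(r>0),\qquad \varrho_0\triangleq\inf_{T\ge1}\exp\Big(\frac1T\mathbb E\log D^\beta_T\Big).$$

**Theorem 3.4 (Stabilizability).** *Let the drift be stationary. The following hold for every offline dataset.*

*(i) Let $r>0$. If $\varrho_r<1$, then Algorithm 1 gives $\sup_T\mathbb E\|x_T\|^{2r}<\infty$. Every controller has*
$$\mathbb E\|x_T\|^{2r}\ge\varrho_r^{rT}\,\mathbb E\|\xi_0\|^{2r},$$
*so none keeps this moment bounded if $\varrho_r>1$.*

*(ii) If $\varrho_0<1$, then Algorithm 1 keeps $\{x_T\}$ bounded in probability. If $1<\lambda<\varrho_0$, then $P(\|x_T\|^2>\lambda^T)\to1$ under every controller.*

**Theorem 3.5 (The mean-square threshold).**

*(i) Let $\Gamma=I_m$ and $K_\beta(s,t)=\frac{q}{1-\gamma^2}\gamma^{|s-t|}I_m$, with $q>0$ and $0<\gamma<1$. Then $\varrho_1=q\,\rho(\Lambda)$, where $\rho(\Lambda)$ is the Perron root of the $m\times m$ matrix*
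$$\Lambda_{ij}=(i+1)\binom{m-j}{i+1-j}\gamma^{2j},\qquad0\le i,j<m.$$

*(ii) Let $K_\beta(s,t)=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm i(s-t)\theta}\Phi(\theta)\,d\theta$ with bounded spectral density $\Phi$. Put*
$$\mathcal I(z)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\det\big(I+z\Gamma\Phi(\theta)\big)\,d\theta,\qquad \mathrm{cap}=\inf_{z>0}\frac{e^{\mathcal I(z)}}{z}.$$
*Then $\mathrm{cap}/e\le\varrho_1\le\mathrm{cap}$.*

*Remark.* For $m=1$, part (i) gives the condition $q<1$ of [17]. For $m=2$ the condition is
$$q\big(1+\gamma^2+\sqrt{1+\gamma^4}\big)<1.$$
Neither constant in (ii) can be improved. Indeed, if $\Gamma\Phi\equiv qI_m$, then $\varrho_1=mq$, while $\mathrm{cap}=q$ for $m=1$ and $\mathrm{cap}=mq\,(1+\frac1{m-1})^{m-1}$ for $m\ge2$.

### 3.3. Corollaries

**Corollary 3.6 (Critical sample size).** *Under Assumptions 2.1–2.3, let $C=I_m$, $\beta_t\equiv0$ and $V_0=(m/\kappa)I$ with $\kappa>1$. Let the $\varphi_j$ be i.i.d. $N(0,I_m)$, and let $m\to\infty$ with $N/m\to\nu$. There is $c=c(\kappa,\nu)>0$ such that, with probability tending to one over the offline data,*
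$$\mathcal P^{\rm CE}\le 1/c\ \ \text{ if }\ \nu>2(1-1/\kappa),\qquad \mathcal P^*\ge e^{cm}\ \ \text{ if }\ \nu<2(1-1/\kappa).$$

The next two corollaries keep Assumptions 2.1 and 2.2 and replace Assumption 2.3. In them, $M$, $Z_k$ and $\varrho_1$ are computed from the stated $\Gamma$ and i.i.d. vectors $\zeta_t\sim N(0,\Gamma)$.

**Corollary 3.7 (Nonlinear features).** *Let the drift be stationary and let $\phi_t=\psi_t(x_t)$, where*
$$\mathbb E\,\psi_t(\sigma\xi_0)\psi_t(\sigma\xi_0)^\top\preceq\sigma^2\Gamma\qquad\text{for all }t\text{ and all }\sigma\ge1 .$$
*Then $\mathcal P^{\rm CE}\le\sum_kZ_k$. This sum is finite if $\varrho_1<1$, and equals $\mathcal Z(M)$ without drift.*

Such a $\Gamma$ exists for all features of uniformly linear growth. An example is a frozen neural network with Lipschitz activations whose last layer is adapted.

**Corollary 3.8 (Plants with memory).** *Let $\beta_t\equiv0$ and $\phi_t=\sum_{j=0}^tC_jx_{t-j}$, with $\Gamma=\sum_{j\ge0}C_jC_j^\top$ finite. Then $\mathcal P^{\rm CE}\le\mathcal Z(M)$.*

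This covers multivariable autoregressions of any order. It also covers underactuated plants $\phi_{t+1}=A\phi_t+B(\alpha^*\phi_t+u_t+w_{t+1})$ with $A$ stable, $B$ injective and $\phi_0=Bx_0$, by taking $C_j=A^jB$.

The law has a counterpart with no probabilistic assumptions. We use an energy bound of the kind common in data-driven control [21].

**Corollary 3.9 (Worst case).** *Let Assumption 2.3 hold, let $\beta_t\equiv0$, and let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $M$. Consider all $(x_0,\alpha^*,\{w_t\})$ with*
$$\|x_0\|\le1,\qquad(\alpha^*-\hat\alpha)V(\alpha^*-\hat\alpha)^\top+\sum_{t\ge1}w_tw_t^\top\preceq I_p.$$
*Algorithm 1 guarantees $\sup_T\|x_T\|^2\le\sum_{k=0}^m\mu_1\cdots\mu_k$. No deterministic controller guarantees less than $\max_{0\le k\le m}\mu_1\cdots\mu_k$.*

### 3.4. Further discussions

**(i) What fails without the online phase?** Let $\beta_t\equiv0$ and use the frozen law $u_t=-f_t(x_t)-\hat\alpha Cx_t$. Then
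$$\mathbb E\|x_T\|^2\ge\mathbb E\,\rho\big(C(\alpha^*-\hat\alpha)\big)^{2T},$$
where $\rho$ is the spectral radius. This matrix is a nondegenerate Gaussian, so its spectral radius exceeds 2 with positive probability. Thus $\mathcal P=\infty$ for every finite dataset.

**(ii) What fails without the offline phase?** By Corollary 3.6 with $\nu=0$, every purely online controller has an exponentially large peak. With $2m$ offline samples, Algorithm 1 has a bounded one.

**(iii) What does each phase determine?** The threshold $\varrho_r$ does not depend on $V$. Offline data therefore govern the transient, while the law of the drift alone decides stabilizability, apart from the boundary case $\varrho_r=1$.

## 4. Proofs of the Main Theorems

**Proof of Lemma 3.1.** The Gram matrix of $g_0,\dots,g_{t-1}$ is $I+G_t$, and their inner products with $g_t$ form $k_t$. Hence
$$\Pi_tg_t=[g_0,\dots,g_{t-1}](I+G_t)^{-1}k_t,\qquad S_t=\|(I-\Pi_t)g_t\|^2 .$$
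The unit vector $\omega_t$ is orthogonal to $H_0$ and to $g_0,\dots,g_{t-1}$, so $S_t\ge1$. Put $q_t=(I-\Pi_t)g_t/\sqrt{S_t}$. Then $\Pi_{t+1}=\Pi_t+q_tq_t^\top$.

Evaluate $\mathrm{Gr}_t(g_t,\mathbf v)$ in two ways. Taking the Schur complement of the first entry gives $S_t\mathrm{Gr}_{t+1}(\mathbf v)$. On the other hand, by the orthogonality of $\omega_t$, its matrix is that of $\mathrm{Gr}_t(J_t\phi_t,\mathbf v)$ with 1 added to the first entry. Expanding along the first row gives (3.2).

For (ii), we may write
$$\alpha^*-\hat\alpha+\beta_t=\Xi J_t,\qquad w_{t+1}=\Xi\omega_t,$$
where $\Xi:H\to\mathbb R^p$ is a standard Gaussian matrix independent of $\xi_0$. Then
$$y_{t+1}=\Xi g_t,\qquad y^{\rm pred}_{t+1}=\Xi\Pi_tg_t,\qquad\xi_{t+1}=\Xi q_t.\tag{4.1}$$

Fix the seed and let $\mathcal F_t=\sigma(\xi_0,\dots,\xi_t)$. By induction on (3.1), $x_t$, $y_t$, $c_t$, $S_t$, $q_t$ and $\Pi_{t+1}$ are $\mathcal F_t$-measurable.

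Suppose that, given $\mathcal F_t$, the restriction of $\Xi$ to $\ker\Pi_t$ is standard Gaussian. This is true for $t=0$. Since $q_t$ is an $\mathcal F_t$-measurable unit vector in $\ker\Pi_t$, the vector $\Xi q_t$ and the restriction of $\Xi$ to $\ker\Pi_{t+1}$ are conditionally independent and standard Gaussian. This continues the induction and proves (ii). (This conditional Gaussianity is standard; cf. [4].) ∎

### 4.1. Proof of Theorem 3.2

Fix the seed. For $0\le t\le T$, put
$$\mathbf v_t=(J_t\zeta_t,\dots,J_{T-1}\zeta_{T-1}),\qquad X_t=S_{t-1}\,\mathrm{Gr}_t(\mathbf v_t)\,\|\xi_T\|^2 .$$
Thus $X_0=\sigma_0^2D_{0,T}\|\xi_T\|^2$ and $X_T=S_{T-1}\|\xi_T\|^2$. For $t<T$, define the positive semidefinite quadratic form
$$Q_t(x)=\mathrm{Gr}_t(J_tCx,\mathbf v_{t+1})\,\|\xi_T\|^2.$$
By (3.1) and (3.2),
$$X_t=Q_t\big(\sqrt{S_{t-1}}\,\xi_t\big),\qquad X_{t+1}=Q_t\big(c_{t-1}+\sqrt{S_{t-1}}\,\xi_t\big)+\mathrm{Gr}_t(\mathbf v_{t+1})\|\xi_T\|^2.\tag{4.2}$$

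(i) Condition on all $\xi_s$ with $s\ne t$. By Lemma 3.1(ii), this fixes $Q_t$, $c_{t-1}$ and $S_{t-1}$, and leaves $\xi_t$ standard Gaussian. The last term of (4.2) is nonnegative, so Anderson's inequality gives $X_{t+1}\ge_{\rm st}X_t$. In the same way,
$$\|x_T\|^2=\|c_{T-1}+\sqrt{S_{T-1}}\,\xi_T\|^2\ge_{\rm st}X_T.$$
Chaining these inequalities proves (i).

(ii) When $c_t\equiv0$, we have $\|x_T\|^2=X_T$, and (4.2) telescopes to
$$\|x_T\|^2=\Big(\sigma_0^2D_{0,T}+\sum_{t=0}^{T-1}\mathrm{Gr}_t(\mathbf v_{t+1})\Big)\|\xi_T\|^2 .\tag{4.3}$$
Finally, $0\le\mathrm{Gr}_t(\mathbf v_{t+1})\le\mathrm{Gr}_0(\mathbf v_{t+1})=D_{t+1,T}$. This part uses no probability. ∎

### 4.2. Proof of Theorem 3.3

(i) Let $\mu_i$ be the eigenvalues of $M$. The variable $D_{0,k}$ has the law of $\det(Y^\top\operatorname{diag}(\mu_i)Y)$, where $Y$ is an $m\times k$ standard Gaussian matrix. Every $k\times k$ minor of $Y$ has second moment $k!$. The Cauchy–Binet formula therefore gives $Z_k=k!\,e_k(M)$, which vanishes for $k>m$. Now apply (3.3).

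(ii) The first claim follows from $k!\,e_k(M)\le(\operatorname{tr}M)^k$. For the second, $\det(I+zM)$ increases with $z$. So for every $z\ge0$,
$$\mathcal Z(M)\ge e^{-z}\det(I+zM)\ge\exp\Big(z(\operatorname{tr}M-1)-\frac{z^2}2\operatorname{tr}(M^2)\Big).$$
Take $z=(\operatorname{tr}M-1)/\operatorname{tr}(M^2)$ and use (i).

(iii) By (3.1) and $S_t\ge1$, every term of $R_T$ is nonnegative. By Theorem 3.2(i), the $k$th term is at least $Z_k-1$. This gives the lower bound.

For the upper bound, take $H_0=\mathbb R^m$ and $J_t=J=V^{-1/2}$. The matrix inversion lemma gives $J^\top(I-\Pi_t)J=V_t^{-1}$, where $V_t=V+\sum_{s<t}\phi_s\phi_s^\top$. Put $M_t=\Gamma^{1/2}V_t^{-1}\Gamma^{1/2}\preceq M$.

The list $\mathbf v_{t+1}$ is independent of $V_t$. If it has length $k$, the computation in (i) gives $\mathbb E\,\mathrm{Gr}_t(\mathbf v_{t+1})=k!\,\mathbb Ee_k(M_t)$. Taking expectations in (4.3) and summing over the horizons $1,\dots,T$, we obtain
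$$R_T\le\mathcal Z(M)-1+\sum_{t=0}^{T-2}\mathbb E\big[\mathcal Z(M_t)-1\big].$$
Each of the terms with $t\le2m+1$ is at most $\mathcal Z(M)-1$.

Let $t\ge2m+2$. Since $\phi_s=\sqrt{S_{s-1}}\,\zeta_s$ and $S_{s-1}\ge1$, we have $M_t\preceq W_t^{-1}$, where
$$W_t=\sum_{s<t}\Gamma^{-1/2}\zeta_s\zeta_s^\top\Gamma^{-1/2}$$
is a standard Wishart matrix. By Jacobi's identity and Gram–Schmidt, a $k\times k$ principal minor of $W_t^{-1}$ is the reciprocal of a product of independent variables $\chi^2_{t-m+1},\dots,\chi^2_{t-m+k}$. Since $\mathbb E[1/\chi^2_d]=1/(d-2)$,
$$k!\,\mathbb Ee_k(M_t)\le\Big(\frac m{t-m-1}\Big)^k,\qquad\text{so}\qquad\mathbb E[\mathcal Z(M_t)-1]\le\frac m{t-2m-1}.$$
Summing over $t$ completes the proof. ∎

### 4.3. Proof of Theorem 3.4

Write the matrix defining $D_{0,T}$ as $A_T+B_T$, with
$$A_T=[\zeta_i^\top V^{-1}\zeta_j],\qquad B_T=[\zeta_i^\top K_\beta(i,j)\zeta_j].$$
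Both are positive semidefinite, so $D_{0,T}\ge\det B_T=D_T^\beta$.

(i) The lower bound follows from Theorem 3.2(i) and the definition of $\varrho_r$.

Suppose $\varrho_r<1$, and choose $L$ with $\mathbb E(\det B_L)^r<1$. By dominated convergence, there are $\eta>0$ and $r'>r$ such that
$$a\triangleq\mathbb E\det(B_L+\eta I)^{r'}<1.$$
Fischer's inequality, independence and stationarity give $\mathbb E\det(B_T+\eta I)^{r'}=O(a^{T/L})$. Since $A_T$ has rank at most $m$,
$$D_{0,T}\le\det(B_T+\eta I)\,\big(1+\operatorname{tr}A_T/\eta\big)^m .$$
For each finite $b$, the $L^b$ norm of $\operatorname{tr}A_T$ is $O(T)$. By Hölder's inequality, $\mathbb ED_{0,T}^r$ therefore decays exponentially.

Now apply Theorem 3.2(ii), noting that $D_{s,T}$ has the law of $D_{0,T-s}$ and is independent of $\xi_T$. The moment is bounded by Minkowski's inequality if $r\ge1$, and by subadditivity of $y\mapsto y^r$ if $r<1$.

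(ii) If $\varrho_0<1$, choose $L$ with $\mathbb E\log D_L^\beta<0$. As $r\downarrow0$, the quantity $(\mathbb E(D_L^\beta)^r-1)/r$ decreases to $\mathbb E\log D_L^\beta$. Hence $\varrho_r<1$ for some $r>0$, and (i) applies.

Now let $\varrho_0>1$. By Fischer's inequality, $\log D_T^\beta$ is a subadditive process over the i.i.d. sequence $\{\zeta_t\}$. Kingman's theorem [12] gives $(D_T^\beta)^{1/T}\to\varrho_0$ almost surely. The claim follows from Theorem 3.2(i). ∎

### 4.4. Proof of Theorem 3.5

The sequence $\mathbb ED_T^\beta$ is submultiplicative, so $\varrho_1=\lim_T(\mathbb ED_T^\beta)^{1/T}$.

(i) Let $\{b_t\}$ be a Gaussian process with covariance $K_\beta$, independent of $\{\zeta_t\}$. For fixed $\{\zeta_t\}$, let $\Sigma_t$ be the covariance of $b_t$ given $\zeta_s^\top b_s$ for $s<t$. Let $\Sigma_t^+$ be its covariance given these variables for $s\le t$. Then
$$D^\beta_{t+1}=D_t^\beta\,\zeta_t^\top\Sigma_t\zeta_t,\qquad\Sigma_t^+=\Sigma_t-\frac{\Sigma_t\zeta_t\zeta_t^\top\Sigma_t}{\zeta_t^\top\Sigma_t\zeta_t},\qquad\Sigma_{t+1}=\gamma^2\Sigma_t^++qI.$$
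The rank-one determinant formula gives
$$\zeta_t^\top\Sigma_t\zeta_t\,\det(I+z\Sigma_t^+)=\det(I+z\Sigma_t)\,\zeta_t^\top\Sigma_t(I+z\Sigma_t)^{-1}\zeta_t .$$
The mean of the right side over $\zeta_t$ is $\frac d{dz}\det(I+z\Sigma_t)$. Hence the polynomials
$$F_t(z)=\mathbb E\big[D^\beta_{t+1}\det(I+z\Sigma_t^+)\big]$$
have degree less than $m$ and satisfy
$$F_0(z)=\frac d{dz}\Big(1+\frac{qz}{1-\gamma^2}\Big)^m,\qquad F_{t+1}(z)=\frac d{dz}\Big[(1+qz)^mF_t\Big(\frac{\gamma^2z}{1+qz}\Big)\Big].$$

In the basis $(qz)^j$, $0\le j<m$, this recursion has matrix $q\Lambda$. The entry $\Lambda_{ij}$ is positive for $j\le i+1$, so $\Lambda$ is primitive. The coefficients of $F_0$ are positive, and $\mathbb ED^\beta_{t+1}=F_t(0)$. The Perron–Frobenius theorem gives the claim.

(ii) In this part, choose the $J_t$ with $J_s^\top J_t=K_\beta(s,t)$. Put $E_t=J_t\Gamma J_t^\top$ and
$$h_T(z_0,\dots,z_{T-1})=\det\Big(I+\sum_{t<T}z_tE_t\Big)=\det\Big(I+\big[\sqrt{z_sz_t}\,\Gamma^{1/2}K_\beta(s,t)\Gamma^{1/2}\big]_{s,t<T}\Big).$$
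Expansion in principal minors shows that $h_T$ has nonnegative coefficients. The block Szegő theorem [20] states that
$$T^{-1}\log h_T(z,\dots,z)\to\mathcal I(z)\qquad\text{for each }z>0.\tag{4.4}$$

*Step 1: $\mathbb ED_T^\beta$ is the coefficient of $z_0\cdots z_{T-1}$ in $h_T$.* We argue as in [16]. This coefficient is multilinear in $(E_0,\dots,E_{T-1})$. If each $E_t$ is replaced by $v_tv_t^\top$, it equals the Gram determinant of the $v_t$. Take $v_t=J_t\zeta_t$ and use independence.

It follows that $\mathbb ED_T^\beta\le z^{-T}h_T(z,\dots,z)$. By (4.4), $\varrho_1\le\mathrm{cap}$.

*Step 2: a lower bound on the coefficient.* We claim that
$$\mathbb ED_T^\beta\ge e^{-T}\inf_{z_t>0}\frac{h_T(z_0,\dots,z_{T-1})}{z_0\cdots z_{T-1}} .\tag{4.5}$$
This is Gurvits's capacity inequality [9], and we recall the argument.

A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. The polynomial $h_T$ is stable because the $E_t$ are positive semidefinite. Differentiating a stable polynomial, or fixing a variable at a real value, yields a stable polynomial or zero [22, Section 2].

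A univariate real-rooted polynomial $h$ with nonnegative coefficients satisfies
$$\inf_{z>0}h(z)/z\le e\,h'(0).$$
This is clear if $h(0)=0$, and otherwise follows from $h(z)\le h(0)e^{zh'(0)/h(0)}$. Applying it to the $T$ variables in turn gives (4.5).

*Step 3: reduction to equal variables.* Fix $\mathbf z=(z_0,\dots,z_{T-1})$ with positive entries and geometric mean $\bar z$, and extend it periodically. Any window of length $nT$ lies within $n+1$ full periods. By monotonicity, stationarity and Fischer's inequality, the value of $h_{nT}$ on such a window is at most $h_T(\mathbf z)^{n+1}$.

Since $h_{nT}$ has nonnegative coefficients, $\log h_{nT}$ is convex in the logarithms of its variables. Averaging over the $T$ shifts of the window gives
$$\log h_{nT}(\bar z,\dots,\bar z)\le(n+1)\log h_T(\mathbf z).$$
Divide by $n$ and let $n\to\infty$. By (4.4), $h_T(\mathbf z)\ge e^{T\mathcal I(\bar z)}\ge(\mathrm{cap}\cdot\bar z)^T$. Then (4.5) gives $\mathbb ED_T^\beta\ge(\mathrm{cap}/e)^T$. ∎

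## 5. An Example

Let $C=I_m$, $\beta_t\equiv0$ and $V=nI$. The generalization error is $\kappa=m/n$, and
$$Z_k=\prod_{j<k}\kappa\,(1-j/m).$$
For $\kappa>1$, the largest term occurs at $k=\lceil m(1-1/\kappa)\rceil$. Theorem 3.3 gives the exact exponent for fixed $\kappa$:
$$\lim_{m\to\infty}\frac1m\log\mathcal P^*=\lim_{m\to\infty}\frac1m\log\mathcal P^{\rm CE}=\log\kappa-1+\frac1\kappa .$$

This growth does not come from rare events. The ratio $D_{0,k}/Z_k$ is a product of independent variables $\chi^2_d/d$ with $m-k<d\le m$, so its logarithm has bounded mean and variance. By Theorem 3.2(i), every controller suffers this exponential growth with probability tending to one.

For $m=100$, the theorem gives the following bounds.

| $n$ | Generalization error | Peak |
|---|---|---|
| 25 | 4 | above $10^{27}$ for every controller |
| 50 | 2 | above $10^{8}$ for every controller |
| 100 | 1 | below 15 for Algorithm 1 |
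| 200 | 1/2 | at most 2 for Algorithm 1 |

## 6. Concluding Remarks

For the plants considered here, one family of determinants describes both phases of learning. It gives the transient allowed by any offline dataset and the drifts that feedback can withstand. Certainty equivalence attains both limits, the first up to a factor $m+1$.

Our lower bounds use regressors that are linear in the current state. For nonlinear features and plants with memory, we have proved upper bounds only. Also open are the boundary case $\varrho_r=1$, unknown input gains, and the nonlinear dependence on $\alpha^*$ that [14] allows in prediction.

## Appendix A. Proofs of Corollaries 3.6–3.9

### A.1. Proof of Corollary 3.6

Here
$$\operatorname{tr}M=\frac1m\operatorname{tr}\Big(\kappa^{-1}I+\frac1m\sum_j\varphi_j\varphi_j^\top\Big)^{-1}.$$
By the Marchenko–Pastur theorem [15], or by a rank bound when $\nu=0$, this converges in probability to the positive solution $s$ of
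$$s/\kappa+\nu s/(1+s)=1.$$
The left side increases with $s$. So $s<1$ if $\nu>2(1-1/\kappa)$, and $s>1$ if $\nu<2(1-1/\kappa)$. Also $M\preceq(\kappa/m)I$, so $\operatorname{tr}(M^2)\le\kappa^2/m$. Apply Theorem 3.3(ii). ∎

### A.2. Proof of Corollary 3.7

Take the $\zeta_t$ independent of the closed loop. Define $\mathbf v_t$ as in Section 4.1, and put $a_t=\mathbb E[S_{t-1}\mathrm{Gr}_t(\mathbf v_t)]$.

Under Algorithm 1, $x_t=\sqrt{S_{t-1}}\,\xi_t$ with $S_{t-1}\ge1$. Hence $\mathbb E[\phi_t\phi_t^\top\mid\mathcal F_{t-1}]\preceq S_{t-1}\Gamma$, where $\mathcal F_{-1}$ is trivial. Since $\mathrm{Gr}_t$ is a positive semidefinite quadratic form in its first argument,
$$\mathbb E\,\mathrm{Gr}_t(J_t\phi_t,\mathbf v_{t+1})\le a_t.$$
By (3.2), $a_{t+1}\le a_t+Z_{T-t-1}$. As $a_0=Z_T$ and $a_T=\mathbb E\|x_T\|^2/p$, the bound follows. The estimates of $Z_k$ in Sections 4.2 and 4.3 use only that the $\zeta_t$ are i.i.d. $N(0,\Gamma)$, so they give the remaining claims. ∎

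### A.3. Proof of Corollary 3.8

Take $H_0=\mathbb R^m$ and $J_t=J=V^{-1/2}$. For a deterministic list $\mathbf v$ in $H_0$, put
$$U(\mathbf v)=\sum_{k\ge0}\mathbb E\,\mathrm{Gr}_0(J\zeta_1,\dots,J\zeta_k,\mathbf v).$$
The sum is finite, and $U(\emptyset)=\mathcal Z(M)$. The function $U$ is a positive semidefinite quadratic form in each entry, and
$$U(\mathbf v)=\mathrm{Gr}_0(\mathbf v)+\mathbb EU(J\zeta_0,\mathbf v).$$

We show by induction on $t$ that $\mathbb E[S_{t-1}\mathrm{Gr}_t(\mathbf v)]\le U(\mathbf v)$ for all $\mathbf v$. The empty list then gives the corollary.

The case $t=0$ is immediate. Assume the claim up to $t$. In particular, $x_0,\dots,x_t$ are square integrable. For $s\le t$, put
$$Q_s(\varphi)=\mathrm{Gr}_s(J\varphi,\mathbf v),\qquad n_s=\sum_{i\le s}C_{t-i}x_i,$$
so that $n_t=\phi_t$. Set $n_{-1}=0$ and $Q_{-1}=Q_0$.

The form $Q_s$ is $\mathcal F_{s-1}$-measurable and nonincreasing in $s$. Also $x_s=\sqrt{S_{s-1}}\,\xi_s$ has conditional mean zero. Therefore
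$$\mathbb EQ_s(n_s)=\mathbb EQ_s(n_{s-1})+\mathbb EQ_s(C_{t-s}x_s)\le\mathbb EQ_{s-1}(n_{s-1})+\mathbb EU(JC_{t-s}\xi_s,\mathbf v).$$
The last step uses the induction hypothesis and the independence of $\xi_s$ from $(S_{s-1},\Pi_s)$.

Summing over $s$ and using $\sum_{j\le t}C_jC_j^\top\preceq\Gamma$ gives $\mathbb EQ_t(\phi_t)\le\mathbb EU(J\zeta_0,\mathbf v)$. By (3.2),
$$\mathbb E[S_t\mathrm{Gr}_{t+1}(\mathbf v)]\le\mathrm{Gr}_0(\mathbf v)+\mathbb EU(J\zeta_0,\mathbf v)=U(\mathbf v).\qquad∎$$

### A.4. Proof of Corollary 3.9

Take $J_t=V^{-1/2}$, $\xi_0=x_0$ and
$$\Xi=[(\alpha^*-\hat\alpha)V^{1/2},w_1,w_2,\dots].$$
The energy bound says exactly that $\Xi$ is a contraction. The identities (4.1)–(4.3) remain valid.

*Upper bound.* By (4.1), $\|\xi_t\|\le1$. The nonzero eigenvalues of $C^\top V^{-1}C$ are the $\mu_i$. With $k=T-s\le m$,
$$D_{s,T}\le\mu_1\cdots\mu_k\det[\xi_i^\top\xi_j]_{s\le i,j<T}\le\mu_1\cdots\mu_k,$$
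and $D_{s,T}=0$ for $k>m$. Now use (4.3).

*Lower bound.* The case $k=0$ is trivial. Fix a controller and $1\le k\le m$. Let $b_1,\dots,b_k$ be orthonormal eigenvectors of $C^\top V^{-1}C$ for $\mu_1,\dots,\mu_k$. For signs $\epsilon_0,\dots,\epsilon_k$, prescribe
$$\xi_t=\epsilon_tb_{t+1}\quad(t<k),\qquad\xi_k=\epsilon_kb_1,$$
and generate a trajectory by (3.1). The matrix $\Xi=\sum_{t<k}\xi_{t+1}q_t^\top$ is a contraction, because both families of vectors are orthonormal. By (4.1) and induction, it produces this trajectory. So every choice of signs is admissible.

Choose the signs independently and uniformly. Repeat the proof of Theorem 3.2(i) in expectation, replacing Anderson's inequality by $\mathbb EQ(c+\epsilon y)=Q(c)+Q(y)\ge Q(y)$. This gives
$$\mathbb E\|x_k\|^2\ge D_{0,k}=\mu_1\cdots\mu_k,$$
so some choice of signs reaches this value. ∎
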